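# FINDING PLANTED PARTITIONS IN RANDOM GRAPHS WITH GENERAL DEGREE DISTRIBUTIONS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coja-Oghlan and Lanka proved that a partition planted in a random graph with given expected degrees can be recovered approximately in polynomial time from the graph alone, even if the average degree is bounded and the degrees are heavy-tailed. We give a short proof of their theorem that uses no eigenvalue estimates. The algorithm computes a seminorm that maximizes the average distance between the rows of the random walk matrix, and then clusters the rows greedily. The only results we quote are Bernstein's inequality and, for the running time, the ellipsoid method. The proof also dispenses with the assumption on the maximum weight, and it improves the fraction of misclassified vertices from $O(d^{-0.97})$ to $O(1/d)$, where $d$ is the expected average degree.

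**Key words.** random graphs, planted partitions, convex optimization, Grothendieck's inequality

**AMS subject classifications.** 05C80, 05C85

## 1. Introduction

Colorings, small bisections, and large cuts are all partitions in which the class of a vertex determines where its neighbors tend to lie. Random graphs with a *planted partition* provide a common setting for the problem of finding them. Three features make this problem harder: the graph may be sparse, its degrees may vary widely, and the algorithm may be told nothing about the partition, not even the number of classes.

Coja-Oghlan and Lanka [7] showed that a single polynomial time algorithm copes with all three. Their algorithm is spectral. In a sparse graph a few atypical vertices suffice to create large eigenvalues, and so much of their analysis is devoted to these vertices and the edges that touch them.

In this paper we prove their theorem by a different algorithm, for which atypical vertices need no separate treatment. We apply the random walk matrix only to vectors with *bounded entries*. An average of bounded numbers is bounded, so each vertex can contribute only a bounded error, whatever its degree. One union bound then controls the total error.

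### 1.1. The random graph model and the main result

Let $\mathcal V=(V_1,\dots,V_k)$ be a partition of $V=\{1,\dots,n\}$, and write $\psi(u)=i$ if $u\in V_i$. Let $\Phi=(\phi_{ij})$ be a symmetric nonnegative $k\times k$ matrix, and let $w=(w_u)_{u\in V}$ be positive weights with mean $\overline w$. In the random graph $G_n(\Phi,w,\mathcal V)$ the edges $\{u,v\}$ appear independently, with probabilities

$$p_{uv}=\phi_{\psi(u),\psi(v)}\cdot\frac{w_uw_v}{\overline w\,n}.$$

Loops are permitted and add one to the degree. The expected degree of $u$ is $w'_u=\sum_v p_{uv}$, and the expected average degree is $\overline w'=\frac1n\sum_u w'_u$. We label the hypotheses as in [7].

**THEOREM 1.** *There is a deterministic polynomial time algorithm $\mathcal A$ with the following property. For all $\alpha,\varepsilon,\delta>0$, all $k\ge2$, and every symmetric nonnegative $k\times k$ matrix $\Phi$, there are numbers $C=C(\varepsilon,\delta,\Phi)$, $D=D(\varepsilon,\delta,\Phi)$, and $n_0=n_0(\alpha)$ for which the statement below holds. Assume that $n>n_0$ and that*

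- C0. *$p_{uv}\le1$ for all $u,v$;*
- C1. *no two rows of $\Phi$ are linearly dependent;*
- C3. *$w_u\ge\varepsilon\overline w$ for all $u$;*
- C4. *$\overline w\ge D$;*
- C5. *$|V_i|\ge\delta n$ for all $i$.*

*Then with probability at least $1-\alpha$, given only the graph $G=G_n(\Phi,w,\mathcal V)$, the algorithm outputs a partition into $k$ classes $V_1',\dots,V_k'$ which, suitably numbered, satisfy*

$$\sum_{i=1}^k|V_i\,\triangle\,V_i'|\le Cn/\overline w'.$$

This contains Theorem 1 of [7]. There the error bound is $O(n/\overline w'^{\,0.97})$, and there is a further hypothesis C2, namely $w_u\le n^{1-\varepsilon}$ for all $u$. As in [7], the number $D$ depends on neither $n$ nor $\alpha$, and $\Phi$ may be singular or have zero entries.

### 1.2. Related work

The model goes back to Dasgupta, Hopcroft, and McSherry [8] and is now called the degree-corrected block model [15]. To our knowledge, the only previous proof of the theorem in this generality is the original one. It analyzes the matrix with entry $1/(d_ud_v)$ on each edge $\{u,v\}$, where $d_u$ is the degree of $u$, after deleting the vertices of low degree. It imports a spectral bound from an earlier paper, based on the method of [10], and applies this to an iteratively constructed set of good vertices. The rest of the matrix is handled by a discrepancy estimate and a second iterative decomposition, and finally the eigenvectors are related to the classes. From [7] we retain the idea of using a power of the observed average degree in place of unknown constants.

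Later results apply under different hypotheses. Gulikers, Lelarge, and Massoulié [14] relax C3 and do not need $k$, but they require expected degrees of order at least $\log n$. Our clustering step, which looks for small balls containing many points, is similar to theirs. Chaudhuri, Chung, and Tsiatas [4] use a regularized random walk matrix, also for growing degrees. Gao, Ma, Zhang, and Zhou [11] obtain exponentially small error rates when $k$ is given and the model is assortative, i.e., favors edges inside the classes. Like us, they use the fact that the normalized rows of the expected adjacency matrix depend only on the class. Abbe and Sandon [1] treat unknown parameters in the model without weights.

The closest work in terms of method is that of Guédon and Vershynin [13] and of Le, Levina, and Vershynin [16]. From [13] we take the plan of proving concentration for sign vectors and extending it to a semidefinite relaxation by an inequality of Grothendieck. This plan was carried out for assortative degree-corrected models in [5], and in [6] for nonassortative models without weights, given an approximation to $\Phi$. These analyses yield error rates of order $d^{-1/2}$ at average degree $d$. Fei and Chen [9] obtain exponential rates for assortative models without weights, but they rely on a spectral bound for the trimmed adjacency matrix.

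In [16] such spectral bounds are derived from an $\ell_\infty\to\ell_2$ estimate, by factorization and a recursive decomposition of the graph. They are expressed in terms of $n\max p_{uv}$, which for heavy-tailed weights far exceeds the average degree. Our Lemma 8 adapts the initial $\ell_\infty\to\ell_2$ estimate of [16], including its splitting into triangular parts, to the random walk matrix. We need none of the later steps. Lemma 9 is the classical little Grothendieck inequality, and we include its Gaussian proof (cf. [2, 17]).

Our objective function is borrowed from metric learning. Xing, Ng, Jordan, and Russell [18] optimize a sum of *unsquared* distances over pairs of points that are labeled as dissimilar, and they note that squared distances would collapse the data onto a line. We have no labels and sum over all pairs.

The two observations that shorten the proof are

- that the random walk matrix concentrates on bounded vectors without any trimming, at a rate that depends only on the *minimum* expected degree (Theorem 6), and
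- that maximizing the average distance separates *every* pair of classes, although the objective involves neither $k$ nor $\Phi$ (Lemma 7).

The price is that our algorithm solves a convex program, which is slower than the eigenvector computation in [7].

### 1.3. Organization of the paper

Section 2 fixes notation and records some basic facts. In section 3 we present the algorithm and derive Theorem 1 from a concentration estimate, Theorem 6. That estimate is proved in section 4.

## 2. Preliminaries and notation

We assume the hypotheses of Theorem 1 throughout, with $D$ sufficiently large. The constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ depend only on $\varepsilon,\delta,\Phi$. We write $\|\cdot\|$ for the $\ell_2$-norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\vec1$ for the all-ones vector. The $u$th row of a matrix $M$, regarded as a vector in $\mathbf R^n$, is $M_u$.

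Let $\mathcal Z$ be the convex set of symmetric positive semidefinite $n\times n$ matrices whose diagonal entries equal one. It contains $xx^t$ for all $x\in\{\pm1\}^n$. Each $Z\in\mathcal Z$ defines a seminorm

$$\|a\|_Z=\sqrt{a^tZa}.$$

Since all entries of $Z$ lie in $[-1,1]$, we have $\|a\|_Z\le\|a\|_1$.

We quote two textbook results: Bernstein's inequality [3, Chapter 2] and the ellipsoid method [12, section 4.3].

**FACT 2.** *Let $X$ be a sum of independent random variables with mean zero and values in $[-1,1]$, and let $\mathrm{Var}(X)\le\nu$. Then for all $s>0$,*

$$\mathbf{Pr}[|X|\ge s]\le2\exp\left(-\frac{s^2}{2(\nu+s/3)}\right).$$

**FACT 3.** *Let $K\subseteq[-2,2]^N$ be a closed convex set, given by a membership test for rational points together with a ball of rational center and radius contained in $K$. Given a rational linear function $f$, one can deterministically find a rational $y\in K$ with $f(y)\ge\max_Kf-1$. The running time and the number of tests are polynomial in $N$ and the encoding length of $f$ and the ball.*

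(The formulation in [12] has an arbitrarily small tolerance at the boundary of $K$. A slight contraction towards the center of the ball removes it.)

Let $A$ be the adjacency matrix of $G$, let $d_u=\sum_vA_{uv}$, and set

$$\overline d=\frac1n\sum_ud_u,\qquad m=\min_uw'_u .$$

The *random walk matrix* $P$ and its deterministic counterpart $Q$ have entries

$$P_{uv}=A_{uv}/d_u,\qquad Q_{uv}=p_{uv}/w'_u,$$

where $P_u=0$ if $d_u=0$. All rows of $P$ and $Q$ have $\ell_1$-norm at most one.

**FACT 4.**

1. *We have $m\le\overline w'\le n$, and both $m$ and $\overline w'$ are $\Theta(\overline w)$.*
2. *There are vectors $q_1,\dots,q_k$ and a number $\gamma=\gamma(\varepsilon,\delta,\Phi)\in(0,2]$ such that $Q_u=q_i$ for all $u\in V_i$ and $\|q_i-q_j\|_1\ge\gamma$ for all $i\ne j$.*
3. *With probability at least $1-8/n$ we have $|\overline d-\overline w'|\le\overline w'/2$.*

*Proof.* Let $a_l=\sum_{v\in V_l}w_v/(\overline wn)$ and $h_i=\sum_l\phi_{il}a_l$. By C3 and C5 we have $\varepsilon\delta\le a_l\le1$. By C1 no row of $\Phi$ is zero, so $h_i=\Theta(1)$. For $u\in V_i$ we have $w'_u=h_iw_u$. Together with C0 and C3, this gives the first item.

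Moreover, for $u\in V_i$ the entry $Q_{uv}=\phi_{i,\psi(v)}w_v/(h_i\overline wn)$ does not depend on $u$. This defines $q_i$, and

$$\|q_i-q_j\|_1=\sum_la_l\left|\frac{\phi_{il}}{h_i}-\frac{\phi_{jl}}{h_j}\right|\ge\frac{\varepsilon\delta}{h_i}\cdot\min_{\lambda\in\mathbf R}\sum_l|\phi_{il}-\lambda\phi_{jl}|.$$

For $i\ne j$ the minimum is positive by C1 and depends only on $\Phi$. This proves the second item.

Finally, $n\overline d=\sum_uA_{uu}+2\sum_{u<v}A_{uv}$ has mean $n\overline w'$ and variance at most $2n\overline w'$. As $\overline w'\ge1$ for large $D$, the third item follows from Chebyshev's inequality. ∎

## 3. The algorithm

### 3.1. Background: Measuring distances between rows

This subsection serves only as motivation. By Fact 4 the rows of $Q$ identify the classes, so we would like to cluster the rows of $P$. The $\ell_1$-distance is useless for this, because in a sparse graph most pairs of vertices have no common neighbor. The seminorms $\|\cdot\|_Z$ behave better: we will see that in each of them most rows $P_u$ are close to $Q_u$. Thus *no* choice of $Z$ can pull a class apart, and we are free to choose $Z$ so as to spread the rows as widely as possible.

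For an $n\times n$ matrix $M$ we measure the spread by

$$F_M(Z)=\frac1{n^2}\sum_{u,v\in V}\|M_u-M_v\|_Z .$$

It matters that the distances are not squared. Suppose that $Z$ fails to separate two classes, and mix in, with a small weight $\tau^2$, a matrix that does separate them. Their distance then rises to order $\tau$, whereas no distance drops by more than $2\tau^2$. So $Z$ was not optimal.

### 3.2. Description of the algorithm

**ALGORITHM 5.** *Input:* A graph $G$ on $V=\{1,\dots,n\}$. *Output:* A partition of $V$.

1. Compute $P$ and $\overline d$, and let $r=\overline d^{\,-1/4}$.
2. Find $Z^*\in\mathcal Z$ with $F_P(Z^*)\ge\max_{\mathcal Z}F_P-1/n$. Let $\mathrm{dist}(u,v)=\|P_u-P_v\|_{Z^*}$.
3. Call $u$ *dense* if at least $rn$ vertices $v$ satisfy $\mathrm{dist}(u,v)\le2r$. Greedily choose an inclusion-maximal set $S$ of dense vertices whose pairwise distances exceed $6r$.
4. Assign each vertex to a nearest member of $S$, and output the resulting classes.

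Ties are broken by vertex number. If $G$ has no edges or $S$ is empty, the output is $\{V\}$.

To carry out step 2 in polynomial time, take as variables the entries of $Z$ above the diagonal and numbers $y_{uv}$ for $u,v\in V$. Maximize $\sum_{u,v}y_{uv}$ subject to

$$Z\in\mathcal Z,\qquad-2\le y_{uv}\le\|P_u-P_v\|_Z .$$

The feasible set is convex because $Z\mapsto\|a\|_Z$ is concave, and all its coordinates lie in $[-2,2]$. By diagonal dominance it contains the ball of radius $1/n$ around the point $Z=I$, $y_{uv}=-1$. Membership can be tested exactly, by Gaussian elimination and squaring. Hence Fact 3 applies. In steps 3 and 4, taking fourth powers turns every comparison into one between rational numbers. Thus Algorithm 5 is deterministic and runs in polynomial time on every input.

### 3.3. Proof of Theorem 1

We need two statements. The first says that the rows of $P$ gather around the points $q_i$. It holds for all $Z$ at once, and hence for $Z^*$, which depends on the graph. We prove it in section 4.

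**THEOREM 6.** *With probability at least $1-2(6/\mathrm e^2)^n$ we have*

$$\sum_{u\in V}\|P_u-Q_u\|_Z^2\le384\pi\cdot\frac nm\qquad\text{for all }Z\in\mathcal Z.\tag{1}$$

The second statement, proved in section 3.4, says that $Z^*$ keeps the points $q_i$ apart. Let $\sigma=\delta^2\gamma^2/12$.

**LEMMA 7.** *If* (1) *holds, then $\|q_i-q_j\|_{Z^*}\ge\sigma$ for all $i\ne j$.*

*Proof of Theorem 1.* Assume that (1) and the event in item 3 of Fact 4 both hold. Since $6<\mathrm e^2$, this has probability at least $1-\alpha$ for $n>n_0(\alpha)$. We identify each vertex $u$ with the point $P_u$ and measure all distances in $\|\cdot\|_{Z^*}$.

Let $e_u=\|P_u-q_{\psi(u)}\|_{Z^*}$. Call $u$ *good* if $e_u\le r$, and *bad* otherwise. By Fact 4 we have $r^4=\Theta(1/m)=O(1/D)$. So by (1) the number of bad vertices is $O(n/(mr^2))=O(r^2n)$. For large $D$ it follows that

$$\text{fewer than }rn\text{ vertices are bad},\qquad r\le\delta/2,\qquad r\le\sigma/12.$$

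Each class therefore contains at least $\delta n-rn\ge rn$ good vertices. These are within $2r$ of one another, so *every good vertex is dense*. Conversely, every dense vertex has a good vertex within distance $2r$, so *every dense vertex is within $3r$ of some $q_j$*. This $j$ is unique by Lemma 7.

We claim that for each $i$ exactly one member of $S$ is within $3r$ of $q_i$. There cannot be two, as they would be within $6r$ of each other. To find one, take a good $u\in V_i$. Since $S$ is maximal, some $s\in S$ is within $6r$ of $u$, and $s$ is within $3r$ of some $q_j$. Then $\|q_i-q_j\|_{Z^*}\le r+6r+3r<\sigma$, and so $j=i$. Hence $S=\{s_1,\dots,s_k\}$, where $s_i$ is within $3r$ of $q_i$.

Let $V_i'$ be the set of vertices assigned to $s_i$. If $u\in V_i\cap V'_j$ with $j\ne i$, then $\mathrm{dist}(u,s_j)\le\mathrm{dist}(u,s_i)\le e_u+3r$. Consequently,

$$\sigma\le\|q_i-q_j\|_{Z^*}\le e_u+\mathrm{dist}(u,s_j)+3r\le2e_u+6r\le2e_u+\sigma/2 .$$

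Thus every misclassified vertex has $e_u\ge\sigma/4$. By (1) and Fact 4,

$$\sum_{i=1}^k|V_i\,\triangle\,V_i'|\le2\cdot\frac{16}{\sigma^2}\sum_ue_u^2=O(n/m)=O(n/\overline w').\qquad∎$$

### 3.4. Proof of Lemma 7

By the triangle inequality, the Cauchy–Schwarz inequality, and (1), every $Z\in\mathcal Z$ satisfies

$$|F_P(Z)-F_Q(Z)|\le\frac2n\sum_u\|P_u-Q_u\|_Z=O(m^{-1/2}).$$

As $1/n\le m^{-1/2}=O(D^{-1/2})$, the choice of $Z^*$ implies that

$$F_Q(Z)-F_Q(Z^*)\le O(D^{-1/2})\qquad\text{for all }Z\in\mathcal Z.\tag{2}$$

Let $\tau=\delta^2\gamma/6\in(0,1)$, so that $\sigma=\tau\gamma/2$. Suppose that $\|q_i-q_j\|_{Z^*}<\sigma$ for some $i\ne j$. Choose $x\in\{\pm1\}^n$ with $x^t(q_i-q_j)=\|q_i-q_j\|_1\ge\gamma$, and let $Z=(1-\tau^2)Z^*+\tau^2xx^t\in\mathcal Z$. For every vector $a$,

$$\|a\|_Z^2=(1-\tau^2)\|a\|_{Z^*}^2+\tau^2(x^ta)^2.\tag{3}$$

We apply (3) to $a=Q_u-Q_v$, which has $\|a\|_{Z^*}\le2$. For every pair $(u,v)$, the first summand gives

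$$\|a\|_Z\ge(1-\tau^2)\|a\|_{Z^*}\ge\|a\|_{Z^*}-2\tau^2.$$

For the at least $\delta^2n^2$ pairs in $V_i\times V_j$, the second summand gives

$$\|a\|_Z\ge\tau\gamma\ge\|a\|_{Z^*}+\tau\gamma/2.$$

Therefore $F_Q(Z)-F_Q(Z^*)\ge\delta^2\tau\gamma/2-2\tau^2=\tau^2$. Since $\tau$ depends only on $\varepsilon,\delta,\Phi$, this contradicts (2) for large $D$. ∎

## 4. Proof of Theorem 6

### 4.1. Outline of the proof

In this section we use only that the edges are independent and that $m>0$. We first treat the matrices $Z=xx^t$ with $x\in\{\pm1\}^n$, which are few enough for a union bound.

**LEMMA 8.** *With probability at least $1-2(6/\mathrm e^2)^n$ we have $\|(P-Q)x\|^2\le768\,n/m$ for all $x\in\{\pm1\}^n$.*

The little Grothendieck inequality then takes care of all other $Z$.

**LEMMA 9.** *For every $Z\in\mathcal Z$ there is a random vector $\xi\in\{\pm1\}^n$ such that $\|a\|_Z^2\le\frac\pi2\,\mathbf E[(a^t\xi)^2]$ for all $a\in\mathbf R^n$.*

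*Proof of Theorem 6.* Fix a graph that satisfies the bound in Lemma 8, and let $Z\in\mathcal Z$. Applying Lemma 9 to each row of $P-Q$, we obtain

$$\sum_u\|P_u-Q_u\|_Z^2\le\frac\pi2\,\mathbf E_\xi\left[\|(P-Q)\xi\|^2\right]\le384\pi\cdot\frac nm.\qquad∎$$

### 4.2. Proof of Lemma 8

Write $A-\mathbf E[A]=L+U$, where $L$ contains the entries on and below the diagonal and $U$ contains those above it. Each of the two matrices has independent entries. For $B\in\{L,U\}$ and $x\in\{\pm1\}^n$, define a vector $Y=Y(B,x)$ by

$$Y_u=\min\{1,\ |(Bx)_u|/w'_u\}.$$

For fixed $B$ and $x$ the coordinates $Y_u$ are independent. Moreover, $(Bx)_u$ satisfies the assumptions of Fact 2 with $\nu=w'_u$. Hence for $0<s\le1$,

$$\mathbf{Pr}[Y_u\ge s]\le2\exp\left(-\frac{s^2w'_u}{2(1+s/3)}\right)\le2\exp(-ms^2/3).$$

The final bound also holds for $s>1$, because $Y_u\le1$. Therefore

$$\mathbf E\left[\mathrm e^{mY_u^2/6}\right]=1+\int_1^\infty\mathbf{Pr}\left[\mathrm e^{mY_u^2/6}\ge z\right]dz\le1+\int_1^\infty\frac2{z^2}\,dz=3 .$$

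By independence and Markov's inequality, $\mathbf{Pr}[\|Y\|^2>12n/m]\le3^n\mathrm e^{-2n}$. There are $2^{n+1}$ pairs $(B,x)$. So with probability at least $1-2(6/\mathrm e^2)^n$,

$$\|Y(B,x)\|\le\sqrt{12n/m}\qquad\text{for all }B\in\{L,U\}\text{ and }x\in\{\pm1\}^n.\tag{4}$$

It remains to pass from expected to actual degrees. We have $(Ax)_u=d_u(Px)_u$, even if $d_u=0$. Also $(\mathbf E[A]x)_u=w'_u(Qx)_u$ and $d_u-w'_u=((L+U)\vec1)_u$. Combining these gives

$$w'_u\cdot((P-Q)x)_u=((L+U)x)_u-(Px)_u\cdot((L+U)\vec1)_u.\tag{5}$$

We claim that

$$|((P-Q)x)_u|\le2\left(Y_u(L,x)+Y_u(U,x)+Y_u(L,\vec1)+Y_u(U,\vec1)\right).\tag{6}$$

Indeed, $|(Px)_u|\le1$ and $|(Qx)_u|\le1$, so the left-hand side is at most $2$. This proves (6) if one of the four terms on the right equals one. Otherwise none of them is truncated, and (6) follows from (5) on dividing by $w'_u$.

By (4), (6), and the triangle inequality, $\|(P-Q)x\|\le8\sqrt{12n/m}=\sqrt{768\,n/m}$. ∎

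### 4.3. Proof of Lemma 9

Let $g$ be a centered Gaussian vector with covariance matrix $Z$, and let $\xi_u$ be the sign of $g_u$. Each $g_u$ is standard normal. The centered variable $g_v-Z_{uv}g_u$ is uncorrelated with $g_u$ and hence independent of it. Thus

$$\mathbf E[\xi_ug_v]=Z_{uv}\,\mathbf E|g_u|=\sqrt{2/\pi}\,Z_{uv}.$$

By linearity and the Cauchy–Schwarz inequality,

$$\sqrt{2/\pi}\,\|a\|_Z^2=\mathbf E[(a^t\xi)(a^tg)]\le\sqrt{\mathbf E[(a^t\xi)^2]}\cdot\|a\|_Z .$$

If $\|a\|_Z=0$ there is nothing to prove. Otherwise we divide by $\|a\|_Z$ and square. ∎

## REFERENCES

[1] E. Abbe and C. Sandon, *Recovering communities in the general stochastic block model without knowing the parameters*, in Advances in Neural Information Processing Systems 28, 2015.

[2] N. Alon and A. Naor, *Approximating the cut-norm via Grothendieck's inequality*, SIAM J. Comput., 35 (2006), pp. 787–803.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

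[4] K. Chaudhuri, F. Chung, and A. Tsiatas, *Spectral clustering of graphs with general degrees in the extended planted partition model*, in Proceedings of the 25th COLT, 2012, pp. 35.1–35.23.

[5] Y. Chen, X. Li, and J. Xu, *Convexified modularity maximization for degree-corrected stochastic block models*, Ann. Statist., 46 (2018), pp. 1573–1602.

[6] D. Choi, *A semidefinite program for structured blockmodels*, preprint, arXiv:1611.05407, 2016.

[7] A. Coja-Oghlan and A. Lanka, *Finding planted partitions in random graphs with general degree distributions*, SIAM J. Discrete Math., 23 (2009), pp. 1682–1714.

[8] A. Dasgupta, J. Hopcroft, and F. McSherry, *Spectral analysis of random graphs with skewed degree distributions*, in Proceedings of the 45th IEEE FOCS, 2004, pp. 602–610.

[9] Y. Fei and Y. Chen, *Exponential error rates of SDP for block models: Beyond Grothendieck's inequality*, IEEE Trans. Inform. Theory, 65 (2019), pp. 551–571.

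[10] J. Friedman, J. Kahn, and E. Szemerédi, *On the second eigenvalue in random regular graphs*, in Proceedings of the 21st ACM STOC, 1989, pp. 587–598.

[11] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, *Community detection in degree-corrected block models*, Ann. Statist., 46 (2018), pp. 2153–2185.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[13] O. Guédon and R. Vershynin, *Community detection in sparse networks via Grothendieck's inequality*, Probab. Theory Related Fields, 165 (2016), pp. 1025–1049.

[14] L. Gulikers, M. Lelarge, and L. Massoulié, *A spectral method for community detection in moderately sparse degree-corrected stochastic block models*, Adv. in Appl. Probab., 49 (2017), pp. 686–721.

[15] B. Karrer and M. E. J. Newman, *Stochastic blockmodels and community structure in networks*, Phys. Rev. E, 83 (2011), 016107.

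[16] C. M. Le, E. Levina, and R. Vershynin, *Concentration and regularization of random graphs*, Random Structures Algorithms, 51 (2017), pp. 538–561.

[17] R. E. Rietz, *A proof of the Grothendieck inequality*, Israel J. Math., 19 (1974), pp. 271–276.

[18] E. P. Xing, A. Y. Ng, M. I. Jordan, and S. Russell, *Distance metric learning, with application to clustering with side-information*, in Advances in Neural Information Processing Systems 15, 2002.
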